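# On Generalized Hessians of Spectral Functions

Claude

*Autonomous unpublished manuscript*

Let $F$ be a spectral function on the real symmetric matrices and let $f$ be its restriction to the diagonal matrices. We compute the generalized Hessian of $F$ (the limiting coderivative of its subdifferential) from $f$, with no assumption on $F$. The formula combines limits of Fréchet generalized Hessians of $f$ with limits of divided differences. In contrast with the first order theory, the generalized Hessian of $f$ at the reference point does not determine that of $F$, even when $f$ is convex, semialgebraic and $C^{1,1}$. For closed convex $F$, we then prove that multiple eigenvalues never create a gap between the Aubin property and strong regularity. The two are equivalent for all smooth square systems built on $\partial F$ if and only if they are equivalent for those built on $\partial f$ at points of simple joint spectrum. In particular, the generalized Hessian characterizes strong regularity for every closed convex trace function.

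*Keywords:* Spectral function, generalized Hessian, coderivative, tilt stability, Aubin property, strong regularity

*2020 Mathematics Subject Classification:* Primary: 49J52, 90C31, Secondary: 15A18, 49J53

## 1. Introduction

This work concerns the second order nonsmooth analysis of functions of eigenvalues. Let $\mathbf S(m)$ be the space of real symmetric $m\times m$ matrices. The orthogonal group $\mathbf O(m)$ acts on it by $O\star X=OX\,{}^tO$. A function $F:\mathbf S(m)\to\overline{\mathbb R}$ is *spectral* when it is invariant under this action. Then
$$F=f\circ\lambda,$$
where $\lambda(X)$ lists the eigenvalues of $X$ and $f=F\circ\operatorname{diag}$ is symmetric.

Lewis [12] expressed the Fréchet, limiting and horizon subgradients of $F$ through those of $f$. Ciligot-Travain and Traore [2] did the same for the Clarke subgradients of any lower semicontinuous $F$. We consider this problem for Mordukhovich's generalized Hessian, which governs the Lipschitz stability of solutions.

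Our first main result is an exact formula for the generalized Hessian of an arbitrary spectral function (Theorem 4.4). When the graph of $\partial f$ is semilinear, the formula involves only finitely many parameters (Corollary 4.5). It also yields a criterion for tilt stability under the usual prox-regularity assumptions (Corollary 5.1).

The formula uses more than the generalized Hessian of $f$ at the reference point, and this cannot be avoided (Theorem 5.2). The Fréchet version does obey a pointwise formula (Theorem 3.2), and so does the Clarke version for closed convex $f$ (Theorem 6.1).

Our second main result concerns closed convex $F$. The generalized Hessian characterizes the Aubin property of solution maps, which in general does not imply local uniqueness. We prove that any such failure of uniqueness already occurs at nearby points of simple spectrum (Theorem 7.3), where the problem is diagonal. The equivalence between the Aubin property and strong regularity therefore passes from $f$ to $F$ (Theorem 7.4).

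Here are the definitions; we follow [18] and [23]. For a subset $\Omega$ of a Euclidean space and $z\in\Omega$, the Fréchet normal cone $\widehat N_\Omega(z)$ consists of the vectors $n$ with $\langle n,z'-z\rangle\le \mathrm o(\|z'-z\|)$ for $z'\in\Omega$. The limiting cone $N_\Omega(z)$ consists of the limits of Fréchet normals at points of $\Omega$ tending to $z$. For closed $\Omega$, its closed convex hull is the Clarke normal cone $\overline N_\Omega(z)$. We write $\partial$ for the limiting subdifferential.

**Definition 1.1 (Generalized Hessians).** For $Y\in\partial F(Z)$, the *generalized Hessian* of $F$ is given by
$$V\in\partial^2F(Z|Y)(H)\iff (V,-H)\in N_{\operatorname{gph}\partial F}(Z,Y).$$
The cones $\widehat N$ and $\overline N$ define its *Fréchet* and *Clarke* versions.

We now review earlier work. The classical Hessian of $F$ was computed by Lewis and Sendov [13]. Twice epi-differentiability is studied by Ding, Sarabi and Wang [4], and generalized Jacobians of Lipschitz spectral maps in [20], [17] and [5].

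Generalized Hessians have been computed one function at a time. The known cases include the semidefinite cone (Ding, Sun and Ye [6]), the nuclear norm (Liu and Pan [15]) and the matrices of bounded rank (Yang, Gao and Yuan [24]). Limits of divided differences already appear in those works. To our knowledge, no general formula was available.

The equivalence between the Aubin property and strong regularity is due to Dontchev and Rockafellar [7] for polyhedral sets. It was proved for nonlinear semidefinite programming at local minimizers in [1]. Ma and Sun [16] obtained it for $C^2$-cone reducible sets, using degree theory. Our theorem requires no reducibility. The idea of testing injectivity in codimension two goes back, for piecewise affine maps, to Kuhn and Löwen [10].

## 2. Preliminaries and notations

We use the trace scalar product on $\mathbf S(m)$. "Closed convex" means proper, convex and lower semicontinuous.

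A pair $p=(x,y)\in\mathbb R^m\times\mathbb R^m$ is regarded as a tuple of points $p_i=(x_i,y_i)\in\mathbb R^2$. Likewise, a pair $P=(A,B)\in\mathbf S(m)^2$ is regarded as a symmetric matrix with entries $P_{ij}\in\mathbb R^2$. We set $O\star P=(O\star A,O\star B)$ and write $\operatorname{dg}P$ for the diagonal of $P$. Throughout,
$$\Gamma=\operatorname{gph}\partial f,\qquad \widetilde\Gamma=\operatorname{gph}\partial F .$$
The set $\Gamma$ is invariant under permutations of the $p_i$. The first order formula ([12], Theorem 6; [2], Theorem 4.6) reads
$$\widetilde\Gamma=\mathbf O(m)\star\operatorname{diag}\Gamma. \tag{1}$$

Let $\pi$ be a partition of $\{1,\dots,m\}$, and write $i\sim j$ when $i$ and $j$ lie in the same block. We denote by $\mathbf O(\pi)$ the group of block diagonal orthogonal matrices and by $\mathbf P(\pi)$ its subgroup of permutation matrices. The submatrix of $P$ indexed by a block $b$ is $P_b$.

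The partition $\pi(p)$ is defined by $i\sim j\iff p_i=p_j$. The stabilizer of $\operatorname{diag}p$ is $\mathbf O(\pi(p))$.

Two matrices need not commute, so we replace their eigenvalues by the set of all their diagonals:
$$\mathcal W_\pi(P)=\{\operatorname{dg}(O\star P)\mid O\in\mathbf O(\pi)\}.$$
This set depends only on the blocks $P_b$. We have $\operatorname{dg}(O\star\operatorname{diag}n)_i=\sum_jO_{ij}^2n_j$. Birkhoff's theorem, applied block by block as in [2], Lemma 5.5, therefore gives
$$\mathcal W_\pi(\operatorname{diag}n)\subset\operatorname{co}(\mathbf P(\pi)n). \tag{2}$$

Let $D_0$ be the space of tuples that are constant on each block. Let $D_b$ be the space of tuples supported on $b$ with sum zero. Then $(\mathbb R^2)^m=D_0\oplus\bigoplus_bD_b$, and the sum is orthogonal. For a subspace $S\subset\mathbb R^2$, let $D_b(S)$ consist of the elements of $D_b$ with entries in $S$.

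**Lemma 2.1.** *Every $\mathbf P(\pi)$-invariant subspace $L$ of $(\mathbb R^2)^m$ has the form $L_0\oplus\bigoplus_bD_b(S_b)$ with $L_0\subset D_0$.*

**Proof.** Let $S_b$ be spanned by the vectors $q_i-q_j$ with $q\in L$ and $i,j\in b$. Subtract from $q$ its image under the transposition $(i\,j)$. The result is an element of $L$ with entries $\pm(q_i-q_j)$ at $i,j$ and zeros elsewhere. Permutations of such elements span $D_b(S_b)$, which thus lies in $L$. Conversely, each $q\in L$ differs from its $\mathbf P(\pi)$-average by an element of $\bigoplus_bD_b(S_b)$, and this average belongs to $L_0=L\cap D_0$. □

The *slope* of a nonzero vector $(\xi,\eta)$ is $\eta/\xi$, an element of the compact projective line $\mathbb R\cup\{\infty\}$. The equation $v=\infty\cdot h$ means $h=0$. With this convention, $(v,-h)$ is orthogonal to a vector of slope $\sigma$ exactly when $v=\sigma h$.

## 3. The Fréchet generalized Hessian of a spectral function

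**Lemma 3.1.** *Let $p\in\Gamma$, and let $Q^k\in\widetilde\Gamma$ converge to a point $Q$ of the orbit of $\operatorname{diag}p$. Along a subsequence,*
$$Q^k=O^k\star\operatorname{diag}p^k,\qquad p^k\in\Gamma,\quad p^k\to p,\quad O^k\to O,\quad Q=O\star\operatorname{diag}p .$$

**Proof.** By (1) and compactness, this holds with some limit $q$ in place of $p$. Identify $\mathbb R^2$ with $\mathbb C$. The matrices $\operatorname{diag}q$ and $\operatorname{diag}p$ are similar, so $q$ is a permutation of $p$. Absorb this permutation into $O^k$. □

The next proof separates motion along an orbit from motion transverse to it, as the projection map of [2] does for a single matrix.

**Theorem 3.2.** *Let $F$ be any spectral function and let $p\in\Gamma$. Then $P\in\widehat N_{\widetilde\Gamma}(\operatorname{diag}p)$ if and only if*
$$\langle P_{ij},p_i-p_j\rangle=0\quad\text{for all }i,j, \tag{3}$$
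$$\mathcal W_{\pi(p)}(P)\subset\widehat N_\Gamma(p). \tag{4}$$

**Proof.** Put $\pi=\pi(p)$ and let $P$ be a Fréchet normal. For skew-symmetric $G$, the curve $e^{tG}\star\operatorname{diag}p$ lies in $\widetilde\Gamma$. Its velocity $[G,\operatorname{diag}p]$ has entries $G_{ij}(p_j-p_i)$, which gives (3). For $O\in\mathbf O(\pi)$, the pair $O\star P$ is also a Fréchet normal. Testing it on $\operatorname{diag}\Gamma$ gives (4).

Conversely, assume (3) and (4), and let $Q^k\to\operatorname{diag}p$ in $\widetilde\Gamma$. It suffices to check the normal inequality along a subsequence. Apply Lemma 3.1; then $O\in\mathbf O(\pi)$.

Consider $(G,U)\mapsto e^GU$, where $U\in\mathbf O(\pi)$ and $G$ is skew-symmetric with zero diagonal blocks. This map is a local diffeomorphism into $\mathbf O(m)$ at $(0,O)$. Hence $O^k=e^{G^k}U^k$ with $G^k\to0$ and $U^k\to O$, and
$$Q^k-\operatorname{diag}p=U^k\star\operatorname{diag}(p^k-p)+[G^k,\operatorname{diag}p]+\mathrm o(\|G^k\|).$$
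The first two terms are orthogonal, and the second has norm at least $c\|G^k\|$ for some $c>0$. Consequently
$$\|p^k-p\|+\|G^k\|=\mathrm O(\|Q^k-\operatorname{diag}p\|).$$
Using (3) and then (4), we obtain
$$\begin{aligned}\langle P,Q^k-\operatorname{diag}p\rangle&=\langle\operatorname{dg}({}^tO\star P),p^k-p\rangle+\mathrm o(\|p^k-p\|+\|G^k\|)\\&\le\mathrm o(\|Q^k-\operatorname{diag}p\|).\qquad\square\end{aligned}$$

For $P=(V,-H)$, condition (4) becomes a condition on eigenvalues in two important cases.

**(a) Convex polyhedral $f$.** Near $p$, the set $\Gamma-p$ is the graph of the normal cone map of the polyhedral cone $K=N_{\partial f(x)}(y)$. Hence $\widehat N_\Gamma(p)=K^\circ\times K$. By (2), condition (4) says that the vector of eigenvalues of the blocks $V_b$ lies in $K^\circ$, and that of the blocks $-H_b$ lies in $K$.

**(b) Trace functions.** Let $f(x)=\sum_i\phi(x_i)$ with $\phi$ proper and lower semicontinuous. Then $\Gamma=(\operatorname{gph}\partial\phi)^m$. Condition (4) says that $\xi V_b-\eta H_b$ is negative semidefinite whenever $(\xi,\eta)$ is tangent to $\operatorname{gph}\partial\phi$ at $p_i$, $i\in b$.

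## 4. The generalized Hessian of a spectral function

Two things must be retained when passing to the limit in Theorem 3.2. One is the direction in which points $p_i$ and $p_j$ collide. The other is a whole set of normals to $\Gamma$.

**Definition 4.1 (Boxes).** A *$\pi$-box* is a set $C=c+\sum_bC_b$, where $c\in D_0$ and each $C_b\subset D_b$ is nonempty, compact, convex and invariant under the permutations of $b$.

The set $\operatorname{co}\mathcal W_\pi(P)$ is a $\pi$-box. Its center $c$ is formed by the block means of $\operatorname{dg}P$, and its factor $C_b$ depends only on the traceless part $P_b^\circ$ of $P_b$. Boxes converge in the Hausdorff distance exactly when their centers and factors converge.

The next lemma relies on the fact that we deal with only two matrices.

**Lemma 4.2.** *Let $C^k\to C$ be $\pi$-boxes and let $\mathcal W_\pi(P)\subset C$. There are $P^k\to P$ with $\mathcal W_\pi(P^k)\subset C^k$.*

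**Proof.** Keep the entries outside the blocks, and take the block means from the center of $C^k$. It remains to approximate each $P_b^\circ=(A,B)$. By Lemma 2.1, the span of $C_b$ is $D_b(S)$ for some $S$.

Suppose $S=\mathbb R^2$. Averaging over permutations shows that $0\in C_b$, so $C_b$ has interior points in $D_b$. Averaging one of them shows that $0$ is interior. Comparison of support functions then gives numbers $\theta_k\to1$ with $\theta_kC_b\subset C_b^k$. We take $\theta_kP^\circ_b$.

Otherwise, choose a nonzero $(\xi,\eta)\perp S$. The matrix $\xi A+\eta B$ has zero diagonal in every orthonormal basis, so it vanishes. Thus $A$ and $B$ commute, and $P_b^\circ=O\star\operatorname{diag}n$ with $n\in C_b$. Choose $n^k\in C_b^k$ tending to $n$, and take $O\star\operatorname{diag}n^k$. By (2), all its diagonals lie in $C_b^k$. □

**Definition 4.3 (Extended Hessian).** For $p\in\Gamma$, let $\mathcal Hf(p)$ be the set of triples $(\pi,\sigma,C)$ for which there is a sequence $p^k\to p$ in $\Gamma$ such that:

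1. $\pi(p^k)=\pi$ for all $k$;
2. the slope of $p_i^k-p_j^k$ tends to $\sigma_{ij}$ whenever $i\not\sim j$;
3. $C$ is a limit of $\pi$-boxes $C^k\subset\widehat N_\Gamma(p^k)$.

This definition involves only $f$. The slope $\sigma_{ij}$ is a limit of divided differences $(y_i^k-y_j^k)/(x_i^k-x_j^k)$, and it depends only on the blocks containing $i$ and $j$. Moreover $C\subset N_\Gamma(p)$.

**Theorem 4.4.** *Let $F$ be any spectral function and let $Y\in\partial F(Z)$. Choose $p\in\Gamma$ for which*
$$\operatorname{Trans}=\{O\in\mathbf O(m)\mid (Z,Y)=O\star\operatorname{diag}p\}$$
*is nonempty. Then*
$$\operatorname{gph}\partial^2F(Z|Y)=\operatorname{Trans}\star\,\mathcal M,$$
*where $\mathcal M$ is the set of pairs $(H,V)$ such that, for some $(\pi,\sigma,C)\in\mathcal Hf(p)$,*
$$V_{ij}=\sigma_{ij}H_{ij}\quad(i\not\sim j),\qquad\mathcal W_\pi(V,-H)\subset C. \tag{5}$$

**Proof.** Take a convergent sequence of Fréchet normals to $\widetilde\Gamma$ at points $Q^k\to(Z,Y)$. Apply Lemma 3.1 and write these normals as $O^k\star P^k$. Then $O^k\to O\in\operatorname{Trans}$, and $P^k$ converges to some $(V,-H)$.

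Along a further subsequence, $\pi(p^k)$ is a fixed partition $\pi$ and all slopes converge. By Theorem 3.2, the boxes $\operatorname{co}\mathcal W_\pi(P^k)$ lie in $\widehat N_\Gamma(p^k)$. They converge to $C=\operatorname{co}\mathcal W_\pi(V,-H)$. Dividing (3) by $\|p_i^k-p_j^k\|$ and passing to the limit gives the equations in (5).

Conversely, assume (5), with $p^k$ and $C^k$ as in Definition 4.3. Lemma 4.2 provides $P^k\to(V,-H)$ with $\mathcal W_\pi(P^k)\subset C^k$. For $i\not\sim j$, replace $P_{ij}^k$ by its projection onto $(p_i^k-p_j^k)^\perp$. This changes neither $\mathcal W_\pi(P^k)$ nor, by (5), the limit. Theorem 3.2 now gives $P^k\in\widehat N_{\widetilde\Gamma}(\operatorname{diag}p^k)$. Apply any $O\in\operatorname{Trans}$ and let $k\to\infty$. □

When the $p_i$ are pairwise distinct, boxes are single points, and (5) takes the form known in the smooth case [13]:
$$\operatorname{dg}V\in\partial^2f(x|y)(\operatorname{dg}H),\qquad (x_i-x_j)V_{ij}=(y_i-y_j)H_{ij}.$$

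A set is *semilinear* if it is a finite union of sets defined by finitely many affine equations and strict inequalities. The graph $\Gamma$ is semilinear in each of the following cases:

- $f$ is convex and piecewise linear-quadratic;
- $f=\sum_i\phi(x_i)$, with $\phi$ lower semicontinuous and piecewise quadratic with finitely many pieces;
- $f$ has a semilinear epigraph, as for the rank, a rank constraint, or the $k$-th eigenvalue.

Call *arc at $p$* a polynomial $q(t)=p+tq^1+\dots+t^{2m}q^{2m}$ that lies in $\Gamma$ for small $t>0$. For such $t$, the partition $\pi(q(t))$ has a constant value $\pi_q$. For $i,j$ in different blocks, let $\sigma^q_{ij}$ be the slope of the first nonzero coefficient of $q_i(t)-q_j(t)$.

**Corollary 4.5.** *Suppose that $\Gamma$ is semilinear. For every arc $q$, the cone $\widehat N_\Gamma(q(t))$ is a fixed polyhedral cone $N_q$ for small $t>0$. The set $\mathcal M$ consists of the pairs $(H,V)$ such that, for some arc $q$ at $p$,*
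$$V_{ij}=\sigma^q_{ij}H_{ij}\quad(i\not\sim j\text{ in }\pi_q),\qquad\mathcal W_{\pi_q}(V,-H)\subset N_q .$$

**Proof.** Consider the signs, at a point $p'\in\Gamma$, of the affine functions defining $\Gamma$. They determine $\Gamma-p'$ near the origin, where it agrees with a semilinear cone. They therefore determine $\widehat N_\Gamma(p')$, which is polyhedral. These signs are constant along an arc for small $t>0$. This proves the first assertion. It also shows that $(\pi_q,\sigma^q,C)\in\mathcal Hf(p)$ for every $\pi_q$-box $C\subset N_q$, which gives one inclusion.

Now let $p^k\to p$ be as in Definition 4.3. Along a subsequence,
$$p^k=p+\sum_{l=1}^rt_l^kq^l,\qquad r\le2m,\quad t_l^k>0,\quad t_1^k\to0,\quad t^k_{l+1}/t^k_l\to0.$$
To see this, take for $q^1$ a limit direction of $p^k-p$, subtract the projection onto $q^1$, and repeat until the remainder vanishes. Set $q(t)=p+\sum_lt^lq^l$.

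Let $a$ be an affine map with linear part $a'$. If $a(p),a'(q^1),\dots,a'(q^r)$ all vanish, then $a(p^k)=a(q(t))=0$. Otherwise, $a(p^k)$ and $a(q(t))$ are eventually nonzero, and both have the limit direction of the first nonzero vector in this list.

Apply this to the functions defining $\Gamma$ and to the maps $p'\mapsto p_i'-p_j'$. It follows that $q$ is an arc with $\pi_q=\pi$, $\sigma^q=\sigma$ and $N_q=\widehat N_\Gamma(p^k)$ for large $k$. Hence $C\subset N_q$. □

For example, for the semidefinite cone the points $q_i(t)$ lie on the half-axes $\mathbb R_+\times\{0\}$ and $\{0\}\times\mathbb R_-$. By (b), a block on the first open half-axis has $V_b=0$, and a block on the second has $H_b=0$. For the block at the origin, $V_b$ and $H_b$ are negative semidefinite. This recovers the description in [6].

**Remark 4.6 (Singular values).** Theorems 3.2 and 4.4 and Corollary 4.5 extend to functions of the singular values of real $m\times n$ matrices, $m\le n$. Formula (1) then holds for the action of $\mathbf O(m)\times\mathbf O(n)$, by [14]. The changes are as follows.

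After changing signs, consider only tuples for which $p_i+p_j=0$ implies $p_i=p_j=0$, and mark the block $b_0$ of zero entries. The stabilizer acts by conjugation on the other diagonal blocks, of which only the symmetric parts enter $\mathcal W_\pi$. It acts by $\mathbf O(|b_0|)\times\mathbf O(|b_0|+n-m)$ on the remaining rectangular block. Condition (3) becomes
$$\langle P_{ij}+P_{ji},p_i-p_j\rangle=\langle P_{ij}-P_{ji},p_i+p_j\rangle=\langle P_{il},p_i\rangle=0\qquad(i,j\le m<l).$$
One therefore records the limit slopes of the nonzero vectors among $p_i^k\pm p_j^k$ and $p^k_i$.

The factor of a box on $b_0$ is a subset of $(\mathbb R^2)^{b_0}$ invariant under signed permutations. Its span is $S^{b_0}$ for a subspace $S\subset\mathbb R^2$. Inclusion (2) holds there with signed permutations, because $(|O_{ij}O'_{ij}|)$ is doubly substochastic for orthogonal $O,O'$. In Lemma 4.2, the singular value decomposition replaces diagonalization on $b_0$. The proofs are otherwise the same.

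## 5. Tilt stability and a counterexample

A point $Z$ is a *tilt-stable* minimizer of a function $h$ if, on some ball around $Z$, the minimizer of $h-\langle Y',\cdot\rangle$ is unique, depends Lipschitz continuously on small $Y'$, and equals $Z$ for $Y'=0$.

Suppose that $h$ is prox-regular and subdifferentially continuous at $Z$ for $0\in\partial h(Z)$. By [19], Theorem 1.3, tilt stability is then equivalent to $\langle V,H\rangle>0$ for all $H\ne0$ and $V\in\partial^2h(Z|0)(H)$.

**Corollary 5.1.** *Let $\varphi$ be a $C^2$ function on $\mathbf S(m)$, not necessarily spectral, with $Y=-\nabla\varphi(Z)\in\partial F(Z)$. Assume that $F$ is prox-regular and subdifferentially continuous at $Z$ for $Y$, as is the case when $F$ is closed convex. Then $Z$ is a tilt-stable minimizer of $\varphi+F$ if and only if*
$$\langle\nabla^2\varphi(Z)(O\star H),O\star H\rangle+\langle v,\operatorname{dg}H\rangle+\sum_{i\not\sim j,\ \sigma_{ij}\ne\infty}\sigma_{ij}H_{ij}^2>0 \tag{6}$$
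*whenever $O\in\operatorname{Trans}$, $(\pi,\sigma,C)\in\mathcal Hf(p)$, $H\neq0$, $(v,-\operatorname{dg}H)\in C$, and $H_{ij}=0$ for all $i\ne j$ with $i\sim j$ or $\sigma_{ij}=\infty$.*

**Proof.** Adding $\varphi$ adds $\nabla^2\varphi(Z)$ to the generalized Hessian. Conditions (5) are invariant under $\mathbf O(\pi)$, so we may assume that the blocks $H_b$ are diagonal. Then $\langle V,H\rangle$ equals the last two terms of (6), with $v=\operatorname{dg}V$.

Conversely, given $H$ and $v$ as in the statement, let $V$ have diagonal $v$, entries $\sigma_{ij}H_{ij}$ where $i\not\sim j$ and $\sigma_{ij}\ne\infty$, and zeros elsewhere. By (2), this pair satisfies (5). □

**Theorem 5.2.** *There are convex, semialgebraic, symmetric $C^{1,1}$ functions $f_1,f_2$ on $\mathbb R^3$, and a quadratic function $\varphi$ on $\mathbf S(3)$, with the following properties.*

1. *At $\bar x=(0,0,1)$, the functions $f_1$ and $f_2$ have the same second order Taylor expansion and the same generalized Hessian.*
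2. *The matrix $Z=\operatorname{diag}\bar x$ is a tilt-stable minimizer of $\varphi+f_1\circ\lambda$, but not of $\varphi+f_2\circ\lambda$.*

*In particular, $f_1\circ\lambda$ and $f_2\circ\lambda$ have different generalized Hessians at $Z$.*

**Proof.** Use the coordinates $t=(x_1+x_2)/\sqrt2$, $r=(x_1-x_2)/\sqrt2$ and $u=x_3-1$. For a large integer $N$, set
$$\psi(t,r)=\tfrac12(r^2-t^2)\,\chi(t^2+r^2),\qquad\chi(\rho)=(1-\rho^{1/N})_+^3 .$$
This function is $C^2$ and supported in the unit disc. Since $\rho\chi'$ and $\rho^2\chi''$ are $\mathrm O(1/N)$, we have, uniformly,
$$\nabla^2\psi=\chi\operatorname{diag}(-1,1)+\mathrm O(1/N),\qquad\partial_r\psi/r=\chi+\mathrm O(1/N). \tag{7}$$
Also $\nabla^2\psi(0)=\operatorname{diag}(-1,1)$.

For small $u_0>0$ and $c\in\{-1,0,1\}$, define
$$b_c(x)=(1-u/u_0)_+^3\,u^6\,\psi(\zeta),\qquad\zeta=u^{-3}(t,\,r-cu^2),$$
when $u>0$, and $b_c(x)=0$ otherwise. This function is $C^2$ away from $\bar x$. On its support, $\partial_u\zeta=\mathrm O(u^{-2})$ and $\partial_u^2\zeta=\mathrm O(u^{-3})$. Hence, with constants independent of $u_0$,
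$$\nabla b_c=\mathrm O(u^3),\qquad\nabla^2b_c=\big((1-u/u_0)_+^3\,\nabla^2\psi(\zeta)\big)\oplus0+\mathrm O(u). \tag{8}$$

Put $\beta_1=b_0$ and $\beta_2=b_1+b_{-1}$; the supports of $b_1$ and $b_{-1}$ meet only at $\bar x$. Both functions are even in $r$. Make them symmetric by adding their copies near the other two permutations of $\bar x$, and set $f_i=\|x\|^2+\beta_i$.

By (7) and (8), each $f_i$ is convex and $C^{1,1}$ when $N$ is large and $u_0$ is small. Its gradient is differentiable at $\bar x$ with derivative $2I$. For both functions, the generalized Hessian at $\bar x$ is
$$h\mapsto\{(2I+\nabla^2\psi(\zeta)\oplus0)h\mid\zeta\in\mathbb R^2\}.$$
This proves the first assertion.

For $H\in\mathbf S(3)$, write
$$\tau=\frac{H_{11}+H_{22}}{\sqrt2},\quad w_1=\frac{H_{11}-H_{22}}{\sqrt2},\quad w_2=\sqrt2H_{12},\quad \nu^2=\|H\|^2-\tau^2-\|w\|^2 .$$
The quantities $\tau$, $\|w\|$ and $\nu^2$ are invariant under $\operatorname{Trans}=\mathbf O(2)\oplus\mathbf O(1)$. Define
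$$Q(H)=\tau^2+(\tau-w_2)^2+w_1^2+\nu^2,\qquad\varphi(X)=\tfrac12Q(X-Z)-\|X\|^2 .$$
In (6), the contributions of $-\|X\|^2$ and $\|x\|^2$ cancel. What remains is
$$Q(O\star H)+\langle M\operatorname{dg}H,\operatorname{dg}H\rangle+s\,w_2^2, \tag{9}$$
where $(M,s)$ is a limit of $(\nabla^2\beta_i,\partial_r\beta_i/r)$ at $\bar x$. If $1\sim2$, then $w_2=0$ and the last term is absent.

For $f_1$, estimate (7) shows that (9) equals
$$Q(O\star H)+\chi\,(\|w\|^2-\tau^2)+\mathrm O(\|H\|^2/N)\quad\text{for some }\chi\in[0,1].$$
The form $Q+\chi(\|w\|^2-\tau^2)$ is positive definite for $\chi=0$ and for $\chi=1$, hence uniformly in between. Thus (6) holds for large $N$.

For $f_2$, approach $\bar x$ along $t=0$, $r=u^2$. Then $M=\operatorname{diag}(-1,1,0)$ in the coordinates $(t,r,u)$, and $s=0$. With $O=I$, expression (9) becomes $(\tau-w_2)^2+2w_1^2+\nu^2$. It vanishes for $\tau=w_2=1$ and $w_1=\nu=0$, so (6) fails. □

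## 6. The Clarke generalized Hessian of a convex spectral function

From now on $f$ is closed convex, and hence so is $F$ [11]. Let $g=(I+\partial f)^{-1}$ be the proximal map. It is nonexpansive and commutes with permutations. The map $z\mapsto(g(z),z-g(z))$ parametrizes $\Gamma$, and its inverse is $(x,y)\mapsto x+y$. In particular, $p_i=p_j$ if and only if $z_i=z_j$.

Convexification restores a pointwise formula. The following is a second order counterpart of Theorem 5.8 in [2].

**Theorem 6.1.** *Let $f$ be closed convex and let $p\in\Gamma$. Then $P\in\overline N_{\widetilde\Gamma}(\operatorname{diag}p)$ if and only if (3) holds and $\mathcal W_{\pi(p)}(P)\subset\overline N_\Gamma(p)$.*

**Proof.** Since $\Gamma$ is a Lipschitz manifold, $L=\overline N_\Gamma(p)$ is a linear subspace [22]. Decompose it by Lemma 2.1 for the partition $\delta=\pi(p)$.

Let $\Lambda$ be the set described in the statement. It consists of the pairs satisfying (3) whose block means lie in $L_0$ and whose traceless blocks $P_b^\circ$ have entries in $S_b$. It is an $\mathbf O(\delta)$-invariant subspace.

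By (2), Theorem 3.2 and passage to the limit, the Clarke normal cone to $\widetilde\Gamma$ contains $\mathbf O(\delta)\star\operatorname{diag}L$. It also contains every pair that satisfies (3) and has zero diagonal blocks. Every element of $\Lambda$ is a sum of such pairs: expand each $P_b^\circ$ in a basis of $S_b$ and diagonalize the coefficient matrices separately. So $\Lambda$ lies in the Clarke normal cone.

For the other inclusion, it suffices to show that $P=(V,-H)\in\Lambda$ whenever (5) holds. The partition $\pi$ refines $\delta$, condition (3) holds, and $\operatorname{dg}P\in C\subset L$. It remains to prove that $P_{ij}\in S_b$ for distinct $i,j$ in a block $b$ of $\delta$.

If $i$ and $j$ lie in the same block of $\pi$, rotate their coordinate plane by $45^\circ$. The new diagonal lies in $L$, and its entries $i$ and $j$ differ by $\pm2P_{ij}$. Thus $P_{ij}\in S_b$.

Otherwise, let $(\xi,\eta)\perp S_b$ be nonzero. Put $e=e_i-e_j$ and $\theta=\langle e,g\rangle$. If $w\in\partial\theta(x+y)$, the parametrization of $\Gamma$ gives $(w-e,w)\in N_\Gamma(p)\subset L$. Therefore
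$$(\xi+\eta)\langle w,e\rangle=2\xi .$$
This identity extends to all Clarke subgradients $w$. It forces $\xi+\eta\ne0$, so we normalize $\xi+\eta=1$.

Let $p^k$ be as in Definition 4.3 and $z^k=x^k+y^k$. Apply Lebourg's mean value theorem [3] to $\theta$ between $z^k$ and its image under the transposition $(i\,j)$. Both points tend to $x+y$, so
$$\frac{x_i^k-x_j^k}{z_i^k-z_j^k}\to\xi,\qquad\frac{y_i^k-y_j^k}{z_i^k-z_j^k}\to\eta .$$
Thus $\sigma_{ij}$ is the slope of $(\xi,\eta)$, and (5) gives $P_{ij}\perp(\xi,\eta)$. Hence $P_{ij}\in S_b$. □

## 7. Strong regularity

Let $h$ be a closed convex function on a Euclidean space $\mathcal E$. Put $n=l+\dim\mathcal E$, and let $\Psi$ be a $C^1$ map from an open subset of $\mathbb R^l\times\mathcal E\times\mathcal E$ to $\mathbb R^n$. We consider the square system
$$\Psi(u,X,Y)=w,\qquad Y\in\partial h(X), \tag{10}$$
with parameter $w$. It includes the generalized equations $w\in\varphi(X)+\partial h(X)$ with $\varphi$ of class $C^1$. It also includes the canonically perturbed Karush–Kuhn–Tucker systems of problems $\min_u\varphi_0(u)+h(\varphi_1(u))$ with $C^2$ data.

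Let $\Pi=(I+\partial h)^{-1}$. With $M=X+Y$, system (10) becomes $\Phi(u,M)=w$, where
$$\Phi(u,M)=\Psi(u,\Pi(M),M-\Pi(M))$$
is locally Lipschitz.

The system is *regular* at a point $\bar a$ if, for some $\kappa$,
$$\operatorname{dist}(a,\Phi^{-1}(w))\le\kappa\|\Phi(a)-w\|$$
for all $(a,w)$ near $(\bar a,\Phi(\bar a))$. This is the Aubin property of the solution map. The system is *strongly regular* if, in addition, $\Phi$ is injective near $\bar a$. The solution is then locally unique and Lipschitz in $w$.

By the Mordukhovich criterion ([23], 9.40), regularity is equivalent to
$$\Psi'(u,X,Y)^*\omega\in\{0\}\times N_{\operatorname{gph}\partial h}(X,Y)\ \Longrightarrow\ \omega=0. \tag{11}$$
For $h=F$, Theorem 4.4 computes the cone in (11).

**Definition 7.1 (Dontchev–Rockafellar property).** The function $h$ has *property* (DR) at a point of $\operatorname{gph}\partial h$ if, for every linear map $L$, regularity of the system $LX+Y=w$, $Y\in\partial h(X)$ at that point implies its strong regularity.

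**Lemma 7.2.** *If $h$ has property (DR) at $(X,Y)$, then every system (10) that is regular at $(u,X,Y)$ is strongly regular there.*

**Proof.** Regularity with constant $\kappa$ persists under perturbations of $\Phi$ with local Lipschitz constant $\varepsilon<1/\kappa$, with any constant exceeding $\kappa/(1-\kappa\varepsilon)$. The same holds for strong regularity ([8], Sections 3F and 3G).

Choose a linear map $\Psi_1$ close to $\Psi'(u,X,Y)$ whose partial derivative in $(u,Y)$ is invertible. Its system is regular with constant $2\kappa$. After a linear change of the target, this system reads
$$u+L_1X=w_1,\qquad LX+Y=w_2,\qquad Y\in\partial h(X).$$
By (DR) it is strongly regular. Its constant is still at most $2\kappa$ in the original coordinates, so we can perturb back to $\Psi$. □

We shall use the following facts from [21], Section I.4 and Proposition III.5.3. Let $\Phi$ be a Lipschitz map from a ball of $\mathbb R^n$ to $\mathbb R^n$, $n\ge3$, with $\det\Phi'\ge c>0$ almost everywhere. Such a map is quasiregular.

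**(Q1)** (Reshetnyak.) The map $\Phi$ is open and its fibers are discrete. Its local degree $\operatorname{ind}(a)$ is a positive integer, equal to $1$ exactly when $\Phi$ is injective near $a$.

**(Q2)** Each point $a$ has a neighborhood in which the local degrees of the preimages of any one value sum to at most $\operatorname{ind}(a)$. In particular, $\operatorname{ind}$ is upper semicontinuous.

**(Q3)** (Martio, Rickman and Väisälä.) If the branch set $B=\{\operatorname{ind}\ge2\}$ is nonempty, then $\Phi(B)$ has positive $(n-2)$-dimensional Hausdorff measure.

Matrices with a double eigenvalue have codimension exactly two, so (Q3) alone does not exclude branching on them. We exclude it by using the rotations of the double eigenspace.

**Theorem 7.3.** *Let $h=F$ be a closed convex spectral function. Suppose that (10) is regular at $\bar a$, and strongly regular at every nearby point $(u,M)$ for which $M$ has simple eigenvalues. Then it is strongly regular at $\bar a$.*

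**Proof.** The case $m=1$ is trivial, so assume $m\ge2$; then $n\ge3$. Let $\Sigma$ be the set of points $(u,M)$ for which $M$ has a multiple eigenvalue. It is closed and semialgebraic. It is the union of a set of dimension less than $n-2$ and of the $(n-2)$-dimensional manifold $\Sigma_1$ on which one eigenvalue is double and the others are simple.

We work in a ball around $\bar a$ on which $\Phi$ is Lipschitz, regular at every point with one constant $\kappa$, and locally injective outside $\Sigma$.

*Step 1: $\Phi$ is quasiregular.* The complement of $\Sigma$ in the ball is connected, and $\Phi$ is a local homeomorphism there. Its orientation is therefore constant, and we may take it to be positive. At points of differentiability, regularity gives $\|(\Phi')^{-1}\|\le\kappa$. Thus $\det\Phi'\ge\kappa^{-n}$ almost everywhere, and (Q1)–(Q3) apply.

*Step 2: choice of a branch point.* Suppose that $B\neq\emptyset$. Since $\Phi$ is Lipschitz, (Q3) shows that $B$ has positive $(n-2)$-dimensional measure. As $B\subset\Sigma$, there is an integer $d\ge2$ such that the Borel set
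$$B_d=\Sigma_1\cap\{\operatorname{ind}=d\}$$
has positive measure in $\Sigma_1$. Choose a density point $a\in B_d$ of this set at which $\Phi|_{\Sigma_1}$ is differentiable.

By (Q2), each $a'\in B_d$ near $a$ is the only preimage of $\Phi(a')$ in a fixed neighborhood of $a$. Regularity then gives
$$\|a''-a'\|\le\kappa\|\Phi(a'')-\Phi(a')\| \tag{12}$$
for all $a'\in B_d$ and all $a''$, both sufficiently near $a$.

*Step 3: coordinates.* After a conjugation, the matrix component of $a$ is diagonal and its first two diagonal entries are equal. By the local diffeomorphism of [2], Section 3, nearby matrices have the form
$$M=e^G\star(\operatorname{diag}z+W).$$
Here $G$ is skew-symmetric with $G_{12}=0$, we have $z_1=z_2$, and $W$ is symmetric, traceless and supported on the upper left $2\times2$ block.

Collect $(u,G,z)$ into a coordinate $\tau\in\mathbb R^{n-2}$, and normalize so that $a=(0,0)$ and $\Phi(a)=0$. Locally, $\Sigma_1=\{W=0\}$.

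By (1), $\Pi(O\star\operatorname{diag}z)=O\star\operatorname{diag}g(z)$ for all $O$ and $z$. Diagonalizing $W$ therefore gives
$$\Pi(M)=e^G\star(\operatorname{diag}z'+\theta W),$$
where the vector $z'$ and the scalar $\theta$ depend only on $z$ and $\|W\|$. On the circle $\tau=0$, $\|W\|=\varepsilon$, the pair $(\Pi(M),M-\Pi(M))$ is thus an affine function of $W$. It also lies within $\mathrm O(\varepsilon)$ of its value at $a$. Since $\Psi$ is differentiable, the restriction of $\Phi$ to this circle is affine up to a uniform error $\mathrm o(\varepsilon)$.

*Step 4: rescaling.* Along a sequence $\varepsilon\downarrow0$, the maps $\Phi(\varepsilon\,\cdot)/\varepsilon$ converge locally uniformly to a map $\Phi_0$. By the choice of $a$, we have $\Phi_0(\tau,0)=L\tau$ for a linear map $L$. By Step 3, $\Phi_0(0,\cdot)$ agrees with an affine map on the unit circle.

Since $a$ is a density point, every $(\tau',0)$ is a limit of points of $B_d/\varepsilon$. So (12) gives, for some $c>0$,
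$$\|\Phi_0(\tau,W)-L\tau'\|\ge c\,\|(\tau-\tau',W)\|\qquad\text{for all }\tau,\tau',W. \tag{13}$$
In particular, $L$ is injective and $\Phi_0$ vanishes only at the origin. By uniform convergence, the degree of $\Phi_0$ at the origin is $\pm d$.

*Step 5: computation of the degree.* Write $\Phi_0=\Phi_1+\Phi_2$, with values in $\operatorname{Im}L$ and in the plane $(\operatorname{Im}L)^\perp$ respectively. Minimizing (13) over $\tau'$ gives $\|\Phi_2(\tau,W)\|\ge c\|W\|$. Hence the homotopy
$$(\tau,W)\mapsto\Phi_1(\tau,sW)+\Phi_2(s\tau,W),\qquad0\le s\le1,$$
vanishes only at the origin: a zero must have $W=0$, and then $L\tau=0$.

At $s=0$, this map is $L\tau+\Phi_2(0,W)$. Its degree is, up to sign, the winding number of $\Phi_2(0,\cdot)$ on the unit circle. An affine image of a circle has winding number $0$ or $\pm1$, which contradicts $d\ge2$.

Thus $B$ is empty, and $\Phi$ is injective near $\bar a$. □

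**Theorem 7.4.** *For a closed convex spectral function $F=f\circ\lambda$, the following are equivalent.*

1. *$f$ has property (DR) at every $p\in\Gamma$ whose entries $p_i$ are pairwise distinct.*
2. *$F$ has property (DR) at every point of $\operatorname{gph}\partial F$.*
3. *For every system (10) with $h=F$, and at every point, strong regularity is equivalent to (11).*

**Proof.** Assertions 2 and 3 are equivalent by Lemma 7.2 and the Mordukhovich criterion.

Assume 1, and let a system be regular at $\bar a$. It is then regular at all nearby points. Near a matrix with simple eigenvalues, use the coordinates $M=Oe^G\star\operatorname{diag}z$, with $O$ fixed and $G$ skew-symmetric. The system becomes
$$\Psi(u,\,Oe^G\star\operatorname{diag}x,\,Oe^G\star\operatorname{diag}y)=w,\qquad y\in\partial f(x).$$
This is a system (10) for $f$, with free variables $(u,G)$, at a point with distinct $p_i$. By Lemma 7.2 it is strongly regular. Theorem 7.3 now gives 3.

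Assume 3, and let $Lx+y=w$, $y\in\partial f(x)$ be regular at a point $p$ with distinct entries. Near $\operatorname{diag}p$, there is a smooth skew-symmetric $G=G(X+Y)$, vanishing at $\operatorname{diag}p$, such that $e^{-G}\star(X+Y)$ is diagonal. Set
$$\Psi(X,Y)=\big(G,\ L\operatorname{dg}(e^{-G}\star X)+\operatorname{dg}(e^{-G}\star Y)\big).$$
In the coordinates above, this system is $(G,Lx+y)=(w_1,w_2)$. It is regular, hence strongly regular by 3. This proves 1. □

**Corollary 7.5.** *For a closed convex spectral function $F$, the Aubin property, strong regularity and condition (11) are equivalent for every system (10) in each of the following cases:*

1. *$f$ is polyhedral;*
2. *$f$ is differentiable on $\mathbb R^m$, and $C^2$ at points with pairwise distinct coordinates;*
3. *$F(X)=\sum_i\phi(\lambda_i(X))$ for an arbitrary closed convex function $\phi$.*

**Proof.** We check the first condition of Theorem 7.4. In case 1, it follows from [7] and the local description of $\Gamma$ in Section 3. In case 2, $x_i=x_j$ implies $y_i=y_j$ by symmetry. Distinct $p_i$ therefore give distinct $x_i$, and the inverse function theorem applies.

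In case 3, $g(z)=(\gamma(z_1),\dots,\gamma(z_m))$ for a Lipschitz function $\gamma$. Suppose that $\Phi(z)=z+(L-I)g(z)$ is regular at $z$, that is, $0\notin\partial\langle\omega,\Phi\rangle(z)$ for all $\omega\ne0$. With $c={}^t(L-I)\omega$, we have
$$\partial\langle\omega,\Phi\rangle(z)=\omega+\prod_i\partial(c_i\gamma)(z_i).$$

Let $[\alpha_i,\beta_i]$ be the Clarke subdifferential of $\gamma$ at $z_i$. Its endpoints are limits of derivatives, so $c_i\alpha_i$ and $c_i\beta_i$ belong to $\partial(c_i\gamma)(z_i)$. If $\alpha_i<\theta_i<\beta_i$, the function $t\mapsto\gamma(t)-\theta_it$ is monotone on no neighborhood of $z_i$. It therefore has local extrema arbitrarily near $z_i$, so $\theta_i\in\partial\gamma(z_i)$ or $-\theta_i\in\partial(-\gamma)(z_i)$.

Put $J(\theta)=I+(L-I)\operatorname{diag}\theta$. Let $\theta$ be a vertex of $\prod_i[\alpha_i,\beta_i]$ or lie on one of its edges, and suppose ${}^tJ(\theta)\omega=0$. By the preceding paragraph, $0\in\partial\langle\pm\omega,\Phi\rangle(z)$ for one choice of sign, so $\omega=0$.

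Hence $\det J$ has the same nonzero sign at all vertices. Being affine in each $\theta_i$, it vanishes nowhere on the product. Every element of the Clarke Jacobian of $\Phi$ at $z$ is therefore invertible, and Clarke's inverse function theorem [3] gives strong regularity. □

The function $F$ may have property (DR) even when $f$ does not. Take $m=2$, with $t$ and $r$ as in Section 5, and let
$$f(x)=c\|x\|^2+k(x),\qquad k(x)=\frac{t^3-3tr^2}{\|x\|},\quad k(0)=0,$$
with $c$ large enough for convexity. This is a variant of an example in [9].

Away from the origin, $\nabla^2k$ is bounded and has determinant at most $-9$. The positively homogeneous map $\nabla k$ is therefore onto, and it is regular at $0$ by (11). It is also even, so it is not locally injective. Thus $f$ fails (DR) at the origin, while $f\circ\lambda$ has property (DR) everywhere by case 2 of Corollary 7.5.
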